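# Learning from Novices: How Many Observations Outweigh a Head Start?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Schlag's (2011) model of learning between groups, the only improving rule for the experienced is Never Switch. We determine how far this conclusion can be overturned when the experienced know that they are $s$ rounds of proportional imitation ahead. Each has $n$ observations, her own and those of $n-1$ novices. A rule is improving if one application never lowers the average payoff of the experienced, whatever the initial state and the payoff distributions on $[0,1]$. The smallest $n$ that admits an improving rule other than Never Switch is $2\lceil s/2\rceil$ with two actions, $3s/2+O(1)$ with three, and $(2-o(1))s$ with four or more. It is exactly $2s$ if $s\ge3$ and there are sufficiently many actions. If $s\le2$, proportional imitation of a single novice is improving for any number of actions.

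## 1 Introduction

The choice of an experienced individual carries information, even if she has forgotten the payoffs that led to it. When she sees newcomers succeed with another action, she must weigh their success against this information. A Bayesian would use her prior. Can the weighing be done without a prior, so that switching helps on average in every environment? How much evidence does this take?

Schlag (2011) gives a negative answer. Novices have many rules that improve their average payoff in every environment, but the experienced have only Never Switch. They observe one novice and have no bound on how far ahead they are. Yet the appendix of that paper derives experience from something measurable, a head start. Both groups begin in the same state and learn internally by proportional imitation, and one group begins earlier.

We let the experienced know the length $s$ of this lead, and we let them observe several novices. Nothing else is added. They have no memory and know neither the payoff distributions nor the initial state. The table gives the number of observations, one's own included, at which learning from novices becomes possible.

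| Actions | Observations needed |
|---|---|
| any number, $s\le2$ | exactly $2$ |
| two | exactly $2\lceil s/2\rceil$ |
| three | $3s/2+O(1)$ |
| four | between $2s-O(\sqrt{s\ln s})$ and $2s$ |
| five or more | between $2s-O(\ln s)$ and $2s$ |
| sufficiently many given $s\ge3$ | exactly $2s$ |

So a round of experience is worth one observation with two actions, one and a half with three, and two from then on. The lower bounds cover all rules, including those that depend on labels or adopt unobserved actions. The rules we construct require only an upper bound on the lead.

Why does the number of actions matter? An excellent third action raises the average payoff in the group, and this intensifies selection between two mediocre actions. An experienced individual who still plays a mediocre action is then more likely to hold the better of the two. With three actions she can protect herself by switching only when her sample contains many observations of each. With four actions this protection already costs as much as allowing for the strongest possible selection.

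The closest work is Schlag (2011), which builds on the characterization of improving rules in Schlag (1998). Schlag (1999) and Hofbauer and Schlag (2000) consider larger samples from one's own population, where there is no lead to overcome. Hedlund and Oyarzun (2018) study imitation among individuals who face different payoff distributions. For Bayesian agents with symmetric signals, Rospuskova (2026) shows that watching others strictly speeds up learning.

We borrow three devices. Replacing payoffs by coin flips gives linear rules like those in Schlag (2011, Section 4). Comparing two treatments by the difference in successes over paired trials goes back to Wald (1947); see also Sobel and Weiss (1970). Our comparison of two environments through a bounded likelihood ratio is in the spirit of Hellman and Cover (1970).

Section 2 contains the model and the main result. Section 3 solves the case of two actions. Section 4 constructs rules for more actions, and Section 5 proves the lower bounds. Section 6 bounds the speed of learning with two actions, and Section 7 concludes. The appendix shows that nothing is lost by treating payoffs as binary.

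## 2 The Model

There are two infinite groups and $N\ge2$ actions. Action $i$ yields independent payoffs from an unknown distribution on $[0,1]$ with mean $a_i$. Under the *Proportional Imitation Rule* (PIR), an individual with payoff $u$ who observes payoff $v$ adopts the observed action with probability $(v-u)^+$. Used within a group, it moves the shares $z$ of the actions to $Rz$, where
$$(Rz)_i=z_i(1+a_i-a\cdot z).$$

The novices have shares $x$, an unknown point of the simplex. The experienced have *lead* $s\ge1$, which means that their shares are $y=R^sx$. Put
$$m_t=a\cdot R^tx,\qquad w(\alpha)=\prod_{t=0}^{s-1}(1+\alpha-m_t),\qquad r=\lceil s/2\rceil .$$
Then $y_i=x_iw(a_i)$.

An *observation* is an action together with its payoff. The *sample* of an experienced individual consists of her own observation followed by those of $n-1$ independently drawn novices. A *rule* is a measurable map from samples to distributions over actions.

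For $i\ne j$, define the *flow* $\Phi_{ij}$ as the probability that the first action is $i$ and the rule chooses $j$, when all $n$ observations are drawn from $x$. The change in the average payoff of the experienced is
$$G=\sum_{i\ne j}w(a_i)\,\Phi_{ij}\,(a_j-a_i).\tag{1}$$
A rule is *$s$-improving* if $G\ge0$ for all $x$ and all payoff distributions. Let $n_N(s)$ be the smallest $n$ for which some rule other than Never Switch is $s$-improving. As observations can be ignored, such a rule then exists for every larger $n$.

**Proposition 1.**

*(i) $n_2(s)=2\lceil s/2\rceil$.*

*(ii) $3s/2-O(1)\le n_3(s)\le3\lceil s/2\rceil$.*

*(iii) $n_N(s)\le2s$ for all $N$. Moreover, $n_4(s)\ge2s-O(\sqrt{s\ln s})$, and $n_N(s)\ge2s-O(\ln s)$ uniformly in $N\ge5$.*

*(iv) If $s\le2$ then $n_N(s)=2$ for all $N$. If $s\ge3$ then $n_N(s)=2s$ for all $N\ge N_0(s)$, where $N_0(s)=s^{O(s)}$.*

*The upper bounds are attained by rules that remain improving for every shorter lead. They have $G>0$ whenever $x$ is interior and the means lie in $(0,1)$ and are not all equal.*

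Call a rule *binary* if it first replaces each payoff $u$, independently, by a success with probability $u$ and a failure otherwise, and then uses only these outcomes and the observed actions. For such a rule $G$ is a polynomial in $x$ and the means. To verify $G\ge0$ we may therefore take $x$ interior and all means in $(0,1)$. By Proposition 9 in the appendix, it also suffices to prove the lower bounds for binary rules.

We collect some inequalities. For numbers $0<a<b<1$ write
$$\Delta=b-a,\qquad \theta=\frac{b(1-a)}{a(1-b)}.$$
Suppose that $m_t\le c\le1$ for all $t<s$. Since $\frac{1+a-m_t}{1+b-m_t}=1-\frac{\Delta}{1+b-m_t}$, we have
$$\frac{w(a)}{w(b)}\ge\Big(1-\frac{\Delta}{1+b-c}\Big)^s.\tag{2}$$
Since $\theta=1+\Delta/(a(1-b))$ and $a(1-b)\le(1-\Delta)^2/4$, we also have
$$\theta\ge\Big(\frac{1+\Delta}{1-\Delta}\Big)^2.\tag{3}$$
Taking first $c=b$ and then $c=1$ in (2) gives
$$\theta^r\,\frac{w(a)}{w(b)}\ge(1+\Delta)^{2r}\quad\text{if } m_t\le b\text{ for all }t<s,\tag{4}$$
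$$\theta^s\,\frac{w(a)}{w(b)}\ge\Big(\frac{1-a}{1-b}\Big)^s>1\quad\text{always.}\tag{5}$$
These bounds remain true when $w$ has fewer than $s$ factors. Our constructions therefore cover shorter leads as well.

## 3 Two Actions

We start with a binary rule that is defined for any $N$. Fix an integer $h\ge1$ with $2h\le n$. Pair the observations as $(1,2),(3,4),\dots$, dropping the last if $n$ is odd. Let $i$ be the first action in the sample and $j$ the second. If $i=j$, do not switch. Otherwise give each pair a score:

- $+1$ if it consists of a failure of $i$ and a success of $j$;
- $-1$ if it consists of a success of $i$ and a failure of $j$;
- $0$ in all other cases.

Switch to $j$ if and only if the total score $D$ is at least $h$. We call this the *Score Rule with threshold $h$*.

Let $a_i=a<b=a_j$, and condition on the first pair containing $i$ and $j$. The pairs are independent, and each scores $+1$ with $\theta$ times the probability of $-1$. Hence $\Pr(D=d)=\theta^d\Pr(D=-d)$. An individual who plays $j$ and sees $i$ counts with the opposite sign, so
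$$\Phi_{ij}=x_ix_j\Pr(D\ge h)\ \ge\ \theta^h x_ix_j\Pr(D\le-h)=\theta^h\Phi_{ji}>0.\tag{6}$$
With two actions every $m_t$ is at most $b$. By (1), (4) and (6), threshold $r$ gives $G>0$. Thus $n_2(s)\le2r$.

For the converse we use *pooling*. Take a binary $s$-improving rule and partition the actions into classes. Define a rule whose actions are the classes: replace each observed class by an independent uniform draw from its members, apply the given rule, and choose the class of the result. This is the given rule applied where the members of each class have equal shares and equal means. Since $R$ preserves these equalities, the pooled rule is $s$-improving.

If the given rule switches from $i$ to $j$ at some sample, and $i$ and $j$ lie in different classes, then the pooled rule switches with positive probability at the image of that sample. In particular, $n_N(s)$ is nondecreasing in $N$.

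**Proposition 2.** *Let $N\ge2$. If a binary $s$-improving rule switches from $i$ to $j$ with positive probability at some sample, then this sample contains at least $r$ observations of $i$ and at least $r$ of $j$.*

**Proof.** By pooling all actions other than $i$, or all other than $j$, we may assume that $N=2$. Call the actions $A$ and $B$, with means $a$ and $b$, and let $x$ be the share of $B$. Sorting samples by the number $k$ of observations of $B$, write
$$\Phi_{AB}=\sum_kx^k(1-x)^{n-k}U_k(a,b),\qquad\Phi_{BA}=\sum_kx^k(1-x)^{n-k}V_k(a,b).$$
Both $U_k$ and $V_k$ are nonnegative combinations of the terms
$$[p,q]=a^p(1-a)^{n-k-p}\,b^{k-q}(1-b)^q,\qquad0\le p\le n-k,\quad0\le q\le k.$$

We have $G=(b-a)\big(w(a)\Phi_{AB}-w(b)\Phi_{BA}\big)\ge0$. Letting $b$ tend to $a$ from both sides shows that $U_k(a,a)=V_k(a,a)$ for all $k$. At $b=a$ the term $[p,q]$ equals $a^\ell(1-a)^{n-\ell}$ with $\ell=k+p-q$, and these polynomials are linearly independent for different $\ell$. So whenever $[p,q]$ occurs in $U_k$, some $[p',q']$ with $p'-q'=p-q$ occurs in $V_k$.

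Let $k$ be the largest index with $U_k+V_k\ne0$. Both summands are nonzero, as they agree at $b=a$. Take $b>a$, divide $G$ by $(1-x)^{n-k}$ and let $x\to1$. Every $m_t$ tends to $b$, so
$$V_k(a,b)\le(1+a-b)^s\,U_k(a,b).$$
Now put $a=\varepsilon$ and $b=1-\varepsilon$ and let $\varepsilon\to0$. The term $[p,q]$ is of order $\varepsilon^{p+q}$. Choose $[p,q]$ in $U_k$ with $p+q$ minimal, and a matching $[p',q']$ in $V_k$. The last inequality forces $p'+q'\ge p+q+s$. As $p'-p=q'-q$, we obtain $n-k\ge p'\ge s/2$.

Hence every sample at which the rule switches contains at least $r$ observations of $A$. The same argument applies to $B$. ∎

It follows that $n_N(s)\ge2r$ for all $N$. This completes the proof of Proposition 1(i).

## 4 Rules for More Actions

By (5) and (6), under the Score Rule with threshold $s$ every pair of actions with different means contributes positively to (1). So $n_N(s)\le2s$ for all $N$. We can do better when the lead is short and when there are three actions.

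**Proposition 3.** *If $s\le2$, then applying PIR to a single novice is $s$-improving for every $N$.*

**Proof.** Consider first the binary rule that switches with probability $(1-u)v$. Put
$$\mu=\frac1{m_0}\sum_jx_ja_j^2,\qquad\psi(\alpha)=w(\alpha)\frac{1-\alpha}{\alpha}.$$
Using $\sum_ix_ia_i(\mu-a_i)=0$, we find
$$G=\sum_{i,j}x_iw(a_i)(1-a_i)\,x_ja_j(a_j-a_i)=m_0\sum_ix_ia_i\big(\psi(a_i)-\psi(\mu)\big)(\mu-a_i).$$
Let $V=\sum_ix_i(a_i-m_0)^2$. Then $m_0\le m_1=m_0+V\le m_0+V/m_0=\mu$. So (4) with $r=1$ gives $\psi(a)>\psi(b)$ whenever $a<b$ and $b\ge\mu$. Every term with $a_i\ne\mu$ in the last sum is therefore positive.

To pass to PIR, let $a_i<a_j$. This pair contributes
$$(a_j-a_i)\big[w(a_i)(\Phi_{ij}-\Phi_{ji})-(w(a_j)-w(a_i))\Phi_{ji}\big]$$
to (1). Both rules have $\Phi_{ij}-\Phi_{ji}=x_ix_j(a_j-a_i)$. The flow $\Phi_{ji}$ is weakly smaller under PIR, because $(v-u)^+\le(1-u)v$. As $w$ is increasing, PIR gains at least as much. ∎

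This has a consequence for the novices. Schlag (2011) recommends the Reverse Proportional Imitation Rule (RPIR), which imitates an experienced individual with probability $1-(u-v)^+$. With two actions its maximal loss relative to the best improving rule is $1/27$. We can say exactly for which leads this loss disappears.

**Proposition 4.** *Let $N=2$ and let each novice observe one experienced individual. Among the rules that are improving for novices in the sense of Schlag (2011), RPIR is best in every environment and state with lead $s$ if and only if $s\le2$.*

**Proof.** By Schlag (2011, Section 2), these are the imitating rules whose switching probabilities satisfy $F(A,u,B,v)-F(B,v,A,u)=\sigma(v-u)$ for some $\sigma\ge0$. Necessarily $\sigma\le1$. If $b>a$, the share of $B$ among novices rises by $\sigma x_Ay_B(b-a)+(y_B-x_B)f_{BA}$, where $f_{BA}$ is the expectation of $F(B,v,A,u)$. Since $F(B,v,A,u)\le1-\sigma(v-u)^+$, no such rule beats the mixture of RPIR and Always Imitate with weights $\sigma$ and $1-\sigma$.

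Always Imitate gives the novices the average payoff $a\cdot y$. Under RPIR a novice chooses as the observed individual would under PIR. So RPIR gives $a\cdot y+G$, where $G$ is the gain (1) of PIR. Now apply Proposition 3 if $s\le2$, and $n_2(s)\ge4$ if $s\ge3$. ∎

For three actions take $n=3r$ and consider the following binary *Balanced Rule*. Do not switch unless each action appears exactly $r$ times in the sample and all observations of your own action are failures. In that case, switch with probability $1/2$ to each action whose observations are all successes.

**Proposition 5.** *If $N=3$ and $s\ge3$, then the Balanced Rule is $s$-improving.*

**Proof.** We have $\Phi_{ij}=\kappa(1-a_i)^ra_j^r$, where $\kappa>0$ is proportional to $(x_1x_2x_3)^r$ and is the same for all pairs. Let the means be $a\le b\le c$. Then $G=\kappa\,[H(a,b)+H(b,c)+H(a,c)]$ with
$$H(\alpha,\alpha')=(\alpha'-\alpha)\big[w(\alpha)(1-\alpha)^r\alpha'^{\,r}-w(\alpha')(1-\alpha')^r\alpha^r\big].$$
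Put $d=c-b$. Every $m_t$ is at most $c$. So (4) gives $H(a,c)\ge0$, strictly if $a<c$, and
$$H(b,c)\ge w(b)(1-b)^r\,c^rd\,\big(1-(1+d)^{-2r}\big)\ge0.\tag{7}$$

Suppose that $H(a,b)<0$. Then $a<b$ and $\theta^rw(a)<w(b)$, so (2) and $s\le2r$ yield
$$\theta\Big(1-\frac{\Delta}{1-d}\Big)^2<1.$$
We use this twice. As $1-d\ge b$, it implies $\theta a^2/b^2<1$, which means $a+b<1$. Together with (3) it implies $2d>1-\Delta=1-b+a$. Hence
$$a<\tfrac12,\qquad d>a,\qquad c^2\ge\Big(\frac{1+b}{2}\Big)^2\ge b\ge\Delta.$$
For $a\le1/2$ we have $(1+a)^2(1-a)\ge1$, so $1-(1+d)^{-2r}\ge1-(1+a)^{-2}\ge a$. Since $r\ge2$, we also have $c^r\ge\Delta a^{r-2}$. Inserting these bounds into (7) gives
$$H(b,c)\ge\Delta\,w(b)(1-b)^ra^r\ge-H(a,b).$$
In all cases $G\ge\kappa H(a,c)$. ∎

We have now proved all upper bounds in Proposition 1, together with its claims about shorter leads and strict gains.

## 5 Lower Bounds for More Actions

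Fix a binary $s$-improving rule. Each flow is a homogeneous polynomial of degree $n$, with nonnegative coefficients, in the *success weights* $x_ia_i$ and the *failure weights* $x_i(1-a_i)$. Any positive weights determine shares and means after normalization. Normalization does not affect the sign of (1), so we evaluate flows at unnormalized weights.

Partition the actions into three nonempty classes $A,B,C$. Fix $0<\beta\le1/20$ and an integer $0\le T\le s$, and put
$$\xi=4\beta^{-2}(2/3)^T.$$
Consider two environments. The table lists the total success and failure weights of each class, which its members share equally.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| Environment 1 | $(\beta,\,1)$ | $(2\beta,\,1)$ | $(\xi,\,\xi\beta^2)$ |
| Environment 2 | $(2\beta,\,1)$ | $(2\beta,\,2)$ | $(\xi,\,\xi\beta^2)$ |

They rank $A$ and $B$ in opposite ways, yet no weight changes by more than a factor of two. Let $P$ be the total flow from $A$ to $B$ and $Z$ the total flow from $A\cup B$ to $C$, both in Environment 1.

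**Proposition 6.** *If $P>0$, then*
$$1\le2^{\,n-2s+2T}e^{8\beta s}+\frac{2^{n+2}}{\beta}\cdot\frac ZP.\tag{8}$$

**Proof.** In both environments the three means are
$$a=\frac{\beta}{1+\beta},\qquad b=\frac{2\beta}{1+2\beta},\qquad c=\frac1{1+\beta^2}.$$
The odds of $C$ against $A\cup B$ start at no less than $\xi/4$. Each application of $R$ multiplies them by at least
$$\frac{1+c-m_t}{1+b-m_t}\ge\frac{1+c}{1+b}\ge\frac32.$$
For $t\ge T$ the share of $A\cup B$ is thus at most $\beta^2$. As $1-c\le\beta^2$, we get $1-m_t\le2\beta^2$ and
$$\frac{1+a-m_t}{1+b-m_t}\le\frac{\beta+2\beta^2}{b}=\frac{(1+2\beta)^2}{2}.$$
The ratio on the left is at most one for every $t$. So in both environments
$$w(a)/w(b)\le\rho:=\min\{1,\ 2^{-(s-T)}e^{4\beta s}\}.$$

In (1), flows within a class contribute nothing and flows out of $C$ contribute nonpositively. Each unit of flow into $C$ contributes at most $w(b)$. Also $b-a\ge\beta/2$. With superscripts denoting the environment, $G\ge0$ therefore implies
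$$\Phi^1_{BA}\le\rho\,\Phi^1_{AB}+2Z^1/\beta,\qquad\Phi^2_{AB}\le\rho\,\Phi^2_{BA}+2Z^2/\beta.$$
Every weight in Environment 2 is between one and two times its value in Environment 1. Hence $\Phi^1\le\Phi^2\le2^n\Phi^1$ for every flow, and
$$P\le\Phi^2_{AB}\le2^n\big(\rho\,\Phi^1_{BA}+2Z/\beta\big)\le2^n\rho^2P+2^{n+2}Z/\beta.$$
Dividing by $P$ gives (8). ∎

So about $2(s-T)$ observations are needed if the rule almost never switches into $C$. We arrange this in two ways. We make $C$ rare among the novices, or we split it into many actions.

**Proof of the lower bounds in Proposition 1(ii) and (iii).** By monotonicity in $N$ it suffices to treat $N\in\{3,4,5\}$. Take a binary $s$-improving rule other than Never Switch and average it over all relabellings of the actions. The result is still $s$-improving, since $G$ is linear in the rule. The coefficients of the polynomial $\Phi_{ij}$ now have the same sum $K>0$ for all $i\ne j$.

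Let $A=\{1\}$ and $C=\{N\}$, and let $B$ contain the other actions. Assume $\xi\le1$, so that all weights in Environment 1 are at most one. By Proposition 2, each monomial of $\Phi_{iN}$ has degree at least $r$ in the weights of action $N$. Hence
$$Z\le(N-1)K\xi^r.$$

By the same proposition, each monomial of $\Phi_{12}$ has degree at most $n-2r$ in the weights of actions $3,\dots,N$. By symmetry, the degree in the weights of action $N$ is on average at most $(n-2r)/(N-2)$, when monomials are counted with their coefficients. Weights outside $C$ are at least $\beta^2$, and those of $C$ are at least $\beta^2\xi$. Jensen's inequality gives
$$P=(N-2)\Phi_{12}\ge(N-2)K\beta^{2n}\xi^{(n-2r)/(N-2)}.$$
As $n\ge2$, we have $2^{n+3}/\beta\le\beta^{-2n}$. So (8) implies
$$1\le2^{\,n-2s+2T}e^{8\beta s}+\beta^{-4n}\xi^{\,g},\qquad g=\frac{Nr-n}{N-2}.\tag{9}$$

In each of the following cases (9) fails for large $s$. We use $\ln(3/2)>0.405$, and for large $s$ each choice satisfies $T\le s$ and $\xi\le1$.

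*Three actions.* Suppose $n\le3s/2-700$, so that $g\ge700$. Take $\beta=1/100$ and $T=\lfloor s/10\rfloor$. For large $s$ we have $\xi\le e^{-s/25}$. The two terms in (9) are at most $2^{-0.3s}e^{0.08s}$ and $100^{6s}e^{-28s}$. Both tend to zero, as $6\ln100<27.7$.

*Four actions.* Suppose $n\le2s-\delta$ with $\delta=13\sqrt{s\ln s}$, so that $g\ge\delta/2$. Take $\beta=1/(20s)$ and $T=\lfloor\delta/4\rfloor$. For large $s$ we have $\xi\le e^{-\delta/10}$. The two terms are at most $2^{-\delta/2}e^{0.4}$ and $(20s)^{8s}s^{-8.45s}$. Both tend to zero.

*Five actions.* Take $\beta=1/(20s)$ and $T=\lceil130\ln s\rceil$. Suppose $n\le2s-2T-1$, so that $g\ge s/6$. For large $s$ we have $\xi\le s^{-50}$. The first term is at most $e^{0.4}/2<3/4$. The second is at most $(20s)^{8s}s^{-50s/6}$, which tends to zero. ∎

**Proof of Proposition 1(iv).** The case $s\le2$ follows from Propositions 2 and 3. Let $s\ge3$ and $N\ge2s$. Suppose that a binary rule other than Never Switch is $s$-improving with $n\le2s-1$.

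Let $\lambda>0$ be the largest probability of switching to a given action at a given sample of successes and failures. Fix a sample and a target action that attain it. Let $A$ consist of the first action in this sample, $B$ of the other actions appearing in it, and $C$ of all remaining actions. By Proposition 2 the target belongs to $B$. Take $\beta=1/(20s)$ and $T=0$. The fixed sample alone gives
$$P\ge\lambda(\beta/n)^n.$$

Since $r\ge2$, Proposition 2 shows that a switch into $C$ requires some member of $C$ to be observed twice. After normalization, this event has probability at most $n^2/|C|$. Only observed actions are adopted, so the total probability of switching at any sample is at most $n\lambda$. The weights in Environment 1 sum to $6+3\beta+4\beta^{-2}\le5\beta^{-2}$. Therefore
$$Z\le\frac{(5\beta^{-2})^n\,n^3\lambda}{N-n}.$$

The first term in (8) is at most $e^{0.4}/2<3/4$. The second is at most
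$$\frac{2^{n+2}\,n^3\,(5n\beta^{-3})^n}{\beta\,(N-n)}=\frac{s^{O(s)}}{N-n}.$$
This is below $1/4$ once $N\ge N_0(s)$, for a suitable $N_0(s)=s^{O(s)}$, which contradicts (8). ∎

## 6 Speed of Learning

With the minimal number of observations and a long lead, our rules rarely switch. We now show that slow learning is unavoidable when two actions are hard to tell apart.

Let $N=2$ and $x=(1/2,1/2)$. Let payoffs lie in $\{0,1\}$, with means $a=(1-\Delta)/2$ and $b=(1+\Delta)/2$. Define the *speed* of an $s$-improving rule as $\lim_{\Delta\to0}4G/\Delta^2$. On this scale, PIR within one's own group has speed one. Let $\sigma^*(n,s)$ be the supremum of the speed over all $s$-improving rules with $n$ observations.

**Proposition 7.** *There are constants $c_1,c_2>0$ such that for all $s\ge1$ and $n\ge2r$,*
$$c_1\sqrt n\;e^{-c_2s^2/n}\le\sigma^*(n,s)\le6\sqrt n\;e^{-s^2/(8n)}.$$
*The Score Rule with threshold $r$ satisfies the lower bound.*

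**Proof.** We have $m_t=1/2+O(\Delta^2)$, so $w(a)=1-s\Delta/2+O(\Delta^2)$ and $w(b)=1+s\Delta/2+O(\Delta^2)$. For an $s$-improving rule, $w(a)\Phi_{AB}-w(b)\Phi_{BA}$ vanishes at $\Delta=0$. The speed is four times its derivative there.

Give an observation the sign $+1$ if it is a success of $B$ or a failure of $A$, and $-1$ otherwise. Each of the four possible observations has probability $(1\pm\Delta)/4$, according to its sign. Let $S$ be the sum of the $n$ signs. Let $\chi=1$ if the first action is $A$ and $\chi=-1$ otherwise, and let $f\in[0,1]$ be the probability of switching at the sample. With expectations taken at $\Delta=0$, the speed equals $4E[f\cdot(\chi S-s/2)]$.

At $\Delta=0$ the signs and $\chi$ are independent and uniform, so $\chi S$ is distributed as $S$. By Hoeffding's bound $\Pr(S\ge u)\le e^{-u^2/(2n)}$, the speed is at most
$$4E(S-s/2)^+\le4\int_{s/2}^\infty e^{-u^2/(2n)}du\le4\sqrt{\pi n/2}\;e^{-s^2/(8n)}.$$

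For the Score Rule,
$$G=\frac\Delta4\sum_{d\ge r}\Pr(D=-d)\big(\theta^dw(a)-w(b)\big),\qquad\theta=1+4\Delta+O(\Delta^2).$$
Its speed is therefore $E[(4D-s)\mathbf 1_{D\ge r}]\ge2E[D\mathbf 1_{D\ge r}]$. Here $D$ is a sum of $M=\lfloor n/2\rfloor\ge r$ independent symmetric scores. The first equals $+1$ with probability $1/4$, and the others with probability $1/8$.

There is an absolute constant $\gamma\in(0,1)$ such that any $\ell\ge1$ of these scores sum to at least $\sqrt\ell$ with probability at least $\gamma$. For large $\ell$ this follows from the central limit theorem, and for bounded $\ell$ the probability is at least $8^{-\ell}$.

Divide the scores into $J=\min\{M,\lceil2r^2/M\rceil\}$ blocks, each of size at least $\lfloor M/J\rfloor\ge M/(2J)$. With probability at least $\gamma^J$,
$$D\ge\max\{J,\sqrt{JM/2}\}\ge\max\{r,\sqrt{M/2}\}.$$
So the speed is at least $\sqrt{2M}\,\gamma^{1+2r^2/M}$. The claim follows from $M\ge n/3$ and $r\le s$. ∎

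**Proposition 8.** *With two actions, the smallest $n$ for which an $s$-improving rule has speed at least one is $\Theta(s^2/\ln s)$ as $s\to\infty$.*

**Proof.** Positive speed requires $n\ge2r$. If the speed is at least one and $n\le s^2$, the upper bound in Proposition 7 gives $n\ge s^2/(8\ln(6s))$. At $n=\lceil2c_2s^2/\ln s\rceil$ the lower bound is at least $c_1\sqrt{n/s}$, which tends to infinity. ∎

## 7 Conclusion

Experienced individuals who can bound their lead need not ignore the novices. A single novice is useful exactly when the lead is at most two rounds. For long leads, the evidence required per round is one observation with two actions, one and a half with three, and two with four or more. Learning as fast as from a peer, in the two-action environment of Section 6, takes a sample that is almost quadratic in the lead.

As in Schlag (2011), the criterion concerns one round of revision. The constants refer to a lead acquired by proportional imitation, and other ways of acquiring experience may give other constants. For a fixed number $N\ge3$ of actions we have determined the leading term of $n_N(s)$. Its exact value in general remains open.

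## References

[1] Hedlund, J. and C. Oyarzun (2018), Imitation in heterogeneous populations, *Economic Theory* **65**, 937–973.

[2] Hellman, M.E. and T.M. Cover (1970), Learning with finite memory, *Annals of Mathematical Statistics* **41**, 765–782.

[3] Hofbauer, J. and K.H. Schlag (2000), Sophisticated imitation in cyclic games, *Journal of Evolutionary Economics* **10**, 523–543.

[4] Rospuskova, O. (2026), Learning faster by watching others, arXiv:2612.04712.

[5] Schlag, K.H. (1998), Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits, *Journal of Economic Theory* **78**, 130–156.

[6] Schlag, K.H. (1999), Which one should I imitate?, *Journal of Mathematical Economics* **31**, 493–522.

[7] Schlag, K.H. (2011), Social learning between groups: Imitation and the role of experience, working paper, University of Vienna.

[8] Sobel, M. and G.H. Weiss (1970), Play-the-winner sampling for selecting the better of two binomial populations, *Biometrika* **57**, 357–365.

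[9] Wald, A. (1947), *Sequential Analysis*, Wiley.

## Appendix: General Payoffs

A rule might switch only at payoffs strictly between 0 and 1. Restricting it to payoffs in $\{0,1\}$ would then give Never Switch, so the reduction to binary rules needs an argument.

**Proposition 9.** *If some rule other than Never Switch is $s$-improving, then so is some binary rule other than Never Switch, with the same $n$ and $N$.*

**Proof.** Let $F$ be the given rule, and fix a sample at which it switches with positive probability. Let $\nu$ be the uniform distribution on the payoffs in that sample, with mean $\bar\nu$.

For $\eta\in(0,1)$ define a binary rule $F_\eta$ as follows. Given a sample with payoffs in $\{0,1\}$, replace each payoff independently, with probability $\eta$, by a draw from $\nu$, and then apply $F$. Among the finitely many samples with payoffs in $\{0,1\}$, the largest total switching probability $\lambda_\eta$ of $F_\eta$ is positive. Divide all switching probabilities by $\lambda_\eta$. Along some sequence $\eta\to0$, the resulting rules converge to a binary rule $F_0$ that switches with probability one at some sample.

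Fix $x$ and means $a_1,\dots,a_N$. The flows $\Phi^\eta_{ij}$ of $F_\eta$ equal those of $F$ in an environment with means $a_i^\eta=(1-\eta)a_i+\eta\bar\nu$. Let $w^\eta$ be the function $w$ of that environment. As $F$ is $s$-improving,
$$\sum_{i\ne j}w^\eta(a_i^\eta)\,\frac{\Phi^\eta_{ij}}{\lambda_\eta}\,(a_j-a_i)\ge0.$$
Along the chosen sequence, $w^\eta(a_i^\eta)\to w(a_i)$ and $\Phi^\eta_{ij}/\lambda_\eta$ tends to the flow of $F_0$. Hence $F_0$ is $s$-improving. ∎
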